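# Iterated conditional false discovery rates have exactly the efficiency of optimally weighted Fisher combination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional false discovery rate (cFDR) converts a p-value and a covariate into a new p-value, the v-value, and so can be applied to one covariate after another. We determine how fast evidence accumulates when this is done with independent covariates and a large number of hypotheses. With the adjusted cFDR estimator, a covariate $Q$ contributes $m-1-\log m$ in the long run to minus the logarithm of a non-null v-value, where $m$ is the mean of $-\log Q$ among non-null hypotheses. This is exactly the exponent of Fisher's combination test with the best possible weights. The procedure therefore estimates the whole distribution of each covariate but benefits from only one moment. It is fully efficient only for Beta$(a,1)$ covariates, and its efficiency can be arbitrarily close to zero. We also find the exponent of the unadjusted estimator and show that neither estimator dominates the other.

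**KEYWORDS**
Bahadur efficiency, conditional false discovery rate, empirical Bayes, Fisher's method, v-value

## 1 | INTRODUCTION

An association study can often draw on results for many related traits. The cFDR (Andreassen et al., 2013) uses one such trait as a covariate, ranking hypotheses by a ratio of cumulative distribution functions (CDFs). Liley and Wallace (2021) calibrated this ranking to give v-values, which behave like p-values. They proposed returning the v-values to the procedure with a new covariate, and reported a simulation in which 500 rounds raised the number of true discoveries from 19 to 99 out of 100. Iteration has since been used to incorporate functional genomic data (Hutchinson et al., 2021).

To our knowledge, there is no theory for the power of this iteration. The convergence results of Liley and Wallace concern a single round of the unadjusted estimator. Power theory for learned p-value weights (Durand, 2019; Ignatiadis and Huber, 2021) also concerns a single adjustment. Ratios of CDFs are known to be suboptimal, but it is unclear how the loss compounds, because each round changes the distribution from which the next rejection regions are learned.

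Our main result is the exact exponential rate at which non-null v-values tend to zero. For the adjusted estimator, which is the one Liley and Wallace iterate, it coincides with the rate of the best weighted Fisher test (Good, 1955). We also (a) show that any fixed number of rounds is asymptotically valid, (b) obtain the rate for the unadjusted estimator and (c) identify the loss relative to an optimal procedure.

We first describe the iteration and its limit as the number of hypotheses grows. We then state the results, relate them to other methods and compare efficiencies. Proofs are in the Appendix.

### 1.1 | Motivating example

Suppose that each auxiliary trait shares a random 5% of the associations of the principal trait. Its p-values are uniform on $(0,10^{-3})$ at shared associations and uniform on $(0,1)$ elsewhere. An optimal analysis gains $0.152$ per trait on the scale of $-\log p$.

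Fisher's method is a poor choice here, since it adds up mostly noise, and it gains only $0.049$ per trait. One might expect the cFDR to do better, because with enough hypotheses it learns the covariate distribution exactly. Our formula gives the same $0.049$ for the adjusted cFDR (Section 5).

## 2 | REVIEW OF ITERATED cFDR

### 2.1 | Definitions

Each of $n$ independent hypotheses is null with probability $\pi_0\in(0,1)$ and non-null with probability $\pi_1=1-\pi_0$. It carries a p-value $P$ and covariates $Q_1,Q_2,\dots$. We write $Pr_0$ for the law of these variables under the null, and $Pr$ and $E$ for their law and expectation under the alternative. We assume throughout:

1. Given the status of the hypothesis, $P,Q_1,Q_2,\dots$ are independent. Under the null they are uniform on $(0,1)$.
2. Under the alternative, $P$ has a continuous, concave, non-uniform CDF $G_0$. Each $Q_j$ has a continuous, strictly concave CDF $H_j$, taken from a finite collection.
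3. Under the alternative, $\log P$ and each $\log Q_j$ have finite variance.

Uniformity of $Q_j$ amounts to knowing its null law, as in the theorems of Liley and Wallace. The estimators use only covariate ranks, so we may transform each covariate by its null CDF. We set

$$m_j=E(-\log Q_j)>1,\qquad I(m)=m-1-\log m.$$

### 2.2 | The algorithm

Let $v_{0,i}$ be the p-value of hypothesis $i$. Round $k$ uses the pairs $(v_{k-1,i},Q_{k,i})$. For each $i$, we leave out the $i$th pair and compute

$$\widehat C_i(p,q)=\inf_{p'\ge p}\frac{p'\,\widehat F^*(q)}{\widehat F(p',q)}. \tag{1}$$

Here $\widehat F$ is the empirical CDF of the remaining pairs together with the test point $(p',q)$. For the *unadjusted* estimator, $\widehat F^*$ is the empirical CDF of all their covariates. For the *adjusted* estimator, it uses only pairs whose first coordinate exceeds $1/2$. Empty counts are replaced by one.

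Up to a constant factor, these are estimators (6) and (8) of Liley and Wallace, with their truncation (15). The new v-value is

$$v_{k,i}=\operatorname{area}\{(p,q):\widehat C_i(p,q)\le \widehat C_i(v_{k-1,i},Q_{k,i})\}. \tag{2}$$

### 2.3 | The limiting procedure

Suppose the input to a round is uniform under the null and has CDF $G$ under the alternative, and the covariate has non-null CDF $H$. The population versions of $\widehat F$ and $\widehat F^*$ are

$$F(p,q)=\pi_0pq+\pi_1G(p)H(q),\qquad F^*(q)=(1-\theta)q+\theta H(q),$$

where

$$\theta=\frac{\pi_1\nu}{\pi_0+\pi_1\nu},\qquad \nu=\begin{cases}1&\text{(unadjusted)},\\ 2\{1-G(1/2)\}&\text{(adjusted)}.\end{cases} \tag{3}$$

Define

$$\rho(p)=\max_{p'\ge p}\frac{G(p')}{p'},\qquad w_\theta(q)=\frac{H(q)}{(1-\theta)q+\theta H(q)}.$$

Since $\pi_0q+\pi_1\nu H=(\pi_0+\pi_1\nu)F^*$, the population version $C$ of (1) satisfies

$$1/C(p,q)=\pi_0+\pi_1\nu+\pi_1\{\rho(p)-\nu\}\,w_\theta(q). \tag{4}$$

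Starting from $V_0=P$, we define $V_k$ by using $C$ in (2). We write $G_k$ for its non-null CDF and $\rho_k$ for the corresponding function $\rho$.

## 3 | RATE OF ACCUMULATION OF EVIDENCE

After the first round, the values used to construct $\widehat C_i$ depend on hypothesis $i$. The leave-one-out argument for validity therefore no longer applies, but validity does hold in the limit.

**Theorem 3.1.** *For either estimator and each fixed $k$, $V_k$ is uniform under the null. If $V_{k,i}$ is its value for hypothesis $i$, then $v_{k,i}-V_{k,i}\to0$ in probability as $n\to\infty$.*

For the main result, define

$$\gamma(H,\theta)=\int_0^1\log w_\theta\,dH-\log\int_0^1w_\theta(q)\,dq. \tag{5}$$

**Theorem 3.2.** *Under the alternative, as $k\to\infty$, the adjusted estimator satisfies*

$$-\log V_k=\sum_{j=1}^k(m_j-1-\log m_j)+o_P(k), \tag{6}$$

*and the unadjusted estimator satisfies*

$$-\log V_k=\sum_{j=1}^k\gamma(H_j,\pi_1)+o_P(k). \tag{7}$$

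*All the summands are positive.*

The rate in (6) does not depend on $\pi_1$, on $G_0$ or on the order of the $k$ covariates. If all $m_j$ equal $m$, the number of rounds needed for any fixed power in $(0,1)$ at significance threshold $\alpha$ is asymptotic to $\log(1/\alpha)/I(m)$ as $\alpha\to0$.

**Corollary 3.3.** *Apply the Benjamini–Hochberg (1995) procedure at level $\alpha\in(0,1)$ to the values $v_{k,i}$, using either estimator. For all sufficiently large $k$, its false discovery proportion tends in probability to $\pi_0\alpha$ as $n\to\infty$. The proportion of non-null hypotheses it rejects tends to one as $n\to\infty$ and then $k\to\infty$.*

### 3.1 | Origin of the constant

The following heuristic explains the formula. If non-null values are spread over many orders of magnitude, then $\rho(p)$ is locally almost proportional to $1/p$. By (4), one round then divides a small p-value by the weight $w_\theta(Q)/\int w_\theta$, as in weighting by an e-value (Ignatiadis et al., 2024). The mean logarithm of this weight is (5).

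For the adjusted estimator $\theta$ should tend to zero, and $w_0(q)=H(q)/q$. Since $H(Q)$ is uniform,

$$E\log\frac{H(Q)}{Q}=m-1,\qquad \int_0^1\frac{H(q)}q\,dq=m,\qquad\text{so}\quad\gamma(H,0)=I(m). \tag{8}$$

The difficulty is that the values need not be spread out, and the iteration can draw them together. Outside our assumptions the heuristic can fail. If the non-null $P$ is a constant below $1/2$ and each $Q_j$ is uniform on $(0,1/2)$, the recursion defined by (4) halves the v-value in every round. Its rate is then $\log2$, about four times $I(m)$.

Our proof follows two weighted averages of quantiles. One favours the most significant hypotheses and shows that clustering cannot slow the iteration. The other favours the least significant and shows that clustering cannot accelerate it.

## 4 | RELATION TO OTHER METHODS

### 4.1 | Fisher combination and the likelihood ratio

A weighted Fisher test uses the statistic $-\lambda_0\log P-\sum_{j\le k}\lambda_j\log Q_j$. We allow any deterministic non-negative weights, not all zero, which may depend on $k$ and on the true distributions. Let $h_j$ be the density of $H_j$, and let $K_j=\int h_j\log h_j$.

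The following benchmarks are standard large-deviation calculations in the sense of Bahadur (1960); see Zhang et al. (2020) for Fisher-type statistics as $k\to\infty$. We prove them in Appendix A.6 for completeness.

**Proposition 4.1.** *Under the alternative:*

*(a) The p-value of any weighted Fisher test satisfies $-\log p\le\sum_{j\le k}I(m_j)+o_P(k)$. Equality holds for $\lambda_0=0$ and $\lambda_j=1-1/m_j$.*

*(b) Any valid p-value based on $P,Q_1,\dots,Q_k$ satisfies $-\log p\le\sum_{j\le k}K_j+o_P(k)$. The likelihood ratio test attains equality.*

Thus the adjusted cFDR matches the best Fisher weights without being given them. Fisher's method is the likelihood ratio test against Beta$(a,1)$ alternatives (see Heard and Rubin-Delanchy, 2018), and the remaining loss is a divergence from that family:

$$K_j-I(m_j)=\int_0^1h_j(q)\log\frac{h_j(q)}{m_j^{-1}q^{1/m_j-1}}\,dq. \tag{9}$$

It vanishes if and only if $H_j(q)=q^{1/m_j}$.

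### 4.2 | Simultaneous conditioning

The agreement with Fisher's method is specific to iteration. Suppose that all $H_j$ equal $H$. The exact cFDR conditional on all $k$ covariates at once ranks hypotheses by $\{G_0(P)/P\}\prod_jw_0(Q_j)$.

Apply Markov's inequality to the $\lambda$th power of this statistic, for $0<\lambda<1$. Its p-value has exponent at least

$$\lambda(m-1)-\log\int w_0^\lambda$$

per covariate. At $\lambda=1$ this expression equals $I(m)$. By identity (A.6), its left derivative there is

$$\frac{(m-1)^2-\operatorname{Var}\{\log w_0(Q)\}}{2m}.$$

Simultaneous conditioning is therefore strictly more efficient whenever $\operatorname{Var}\{\log w_0(Q)\}>(m-1)^2$.

## 5 | ASSESSMENT OF EFFICIENCY

Let a fraction $r$ of associations be shared with each auxiliary trait, so that

$$H(q)=(1-r)q+r\min(q/q_0,1),\qquad m=1+r\log(1/q_0).$$

This CDF is concave. Mixing in a small multiple of $2q-q^2$ makes it strictly concave and changes all the rates by arbitrarily little. Table 1 evaluates the formulae.

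**TABLE 1** Gain in $-\log p$ per covariate, with $q_0=10^{-3}$

| $r$ | Adjusted cFDR, and Fisher | Unadjusted cFDR, $\pi_1=0.1$ | Optimal |
|---|---|---|---|
| 0.01 | 0.0023 | 0.0057 | 0.0164 |
| 0.05 | 0.049 | 0.053 | 0.152 |
| 0.20 | 0.51 | 0.27 | 0.89 |

Adjustment improved power in the single-round simulations of Liley and Wallace. Under iteration it nearly doubles the rate in the last row, but more than halves it in the first.

The efficiency of the adjusted procedure has no positive lower bound. With $q_0=r^2$ and $r\to0$, we have $I(m)\sim2r^2\log^2(1/r)$, whereas the optimal rate is asymptotic to $r\log(1/r)$.

## 6 | DISCUSSION

Iterated cFDR eventually detects almost every association, and adapts to the differing strengths of its covariates. With the adjusted estimator, the long-run value of a covariate is $I(m)$. This is quadratic in a small sharing fraction, so traits that share a few strong associations are used inefficiently.

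Our results let $n$ grow before $k$, and do not say how many rounds are advisable for a given $n$. They require known null laws and conditionally independent covariates. Covariates may be arbitrarily weak, but we exclude exactly uninformative ones, for which the limiting ranking can have ties. The behaviour when $k$ grows with $n$ and associations are sparse remains open.

## APPENDIX

### A.1 | One round of the limiting procedure

By concavity, there is $\kappa\in(0,1/2]$ such that $H_j(q)\ge q+2\kappa q(1-q)$ for every $j$, and such that $G=G_0$ satisfies

$$G(p)\ge p+\kappa p(1-p). \tag{A.1}$$

Fix a round with input $V$ and covariate $Q$, and mark its outputs by a superscript $+$. Assume inductively that $V$ is uniform under the null and that (A.1) holds. The non-null law of the data used so far is absolutely continuous with respect to the null law, so $G$ is continuous.

By (A.1), $\rho(p)\ge1+\kappa(1-p)$, and $\nu\le1-\kappa/2$ for the adjusted estimator. Thus $\nu\le1$ and $\theta\le\pi_1$ for both estimators. The function $w=w_\theta$ is strictly decreasing, with $w(1)=1$ and

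$$1\le w_{\pi_1}\le w\le w_0\le1/q. \tag{A.2}$$

Any non-increasing $\tau:(0,1)\to[0,1]$ is, almost everywhere, a mixture of indicators $1\{q\le x\}$. Write $\bar\tau=\int\tau\,dq$, and let $\operatorname{Var}_0$ denote variance for uniform $q$. Convexity of the variance and concavity of $H$ give

$$\bar\tau+2\kappa\operatorname{Var}_0(\tau)\le\int\tau\,dH\le H(\bar\tau). \tag{A.3}$$

Set

$$A=\log\{\rho(V)-\nu\},\qquad W=\log w(Q),\qquad S=A+W.$$

Write $t(x)=Pr(A\ge x)$ and $T(s)=Pr(S\ge s)$, and let $t_0,T_0$ be the corresponding null tails. Then

$$T(s)=\int t(s-\log w)\,dH,\qquad T_0(s)=\int t_0(s-\log w)\,dq.$$

We also use $T^\circ(s)=\int t(s-\log w)\,dq$. By (A.3), $T^\circ\le T\le H(T^\circ)$.

**Lemma A.1.** *We have*

$$t(x)=G(t_0(x))=\max(1,\nu+e^x)\,t_0(x), \tag{A.4}$$

$$V^+=T_0(S),\qquad \rho^+(V^+)=\sup_{s\le S}T(s)/T_0(s). \tag{A.5}$$

*Moreover, $V^+$ is uniform under the null and $G^+$ satisfies (A.1).*

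*Proof.* Put $z=\nu+e^x$. If $z\le1$, then $t(x)=t_0(x)=1$. Otherwise $\{\rho\ge z\}=(0,p_z]$, where $p_z$ is the largest $p\in[0,1]$ with $G(p)\ge zp$. Continuity gives $G(p_z)=zp_z$, which proves (A.4).

By (4), $V^+=T_0(S)$. Under both laws $W$ is atomless and independent of $A$, so $S$ is atomless and $V^+$ is uniform under the null. The events $\{V^+\le T_0(s)\}$ and $\{S\ge s\}$ agree almost surely under the null, hence also under the alternative. Therefore $G^+(T_0(s))=T(s)$, which gives (A.5).

Finally, let $\tau(q)=t_0(s-\log w(q))$, $v=\bar\tau=T_0(s)$ and $\xi(x)=x+\kappa x(1-x)$. The function $\xi(x)-(1-\kappa)x$ is non-decreasing on $[0,1]$. By (A.1), (A.3) and (A.4),

$$\begin{aligned}G^+(v)\ge\int\xi(\tau)\,dH&\ge\int\xi(\tau)\,dq+(1-\kappa)\Big(\int\tau\,dH-v\Big)\\&\ge\xi(v)+\{2\kappa(1-\kappa)-\kappa\}\operatorname{Var}_0(\tau)\ge\xi(v).\end{aligned}$$

Every $v\in(0,1)$ arises in this way. $\square$

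In each round $A$ is square-integrable. Indeed, $\log\{\kappa(1-V)\}\le A\le-\log V$, and the lower bound is square-integrable because $G(p)\ge p$. For the upper bound, concavity shows that the likelihood ratio $\Lambda$ of $(P,Q_1,\dots,Q_k)$ is at most $1/(PQ_1\cdots Q_k)$. Assumption 3 then applies, since

$$Pr(V_k\le e^{-x})\le e^{-x/2}+Pr(\log\Lambda>x/2).$$

### A.2 | Convergence of the algorithm

*Proof of Theorem 3.1.* Uniformity follows from Lemma A.1. Suppose convergence holds for round $k-1$. By exchangeability and boundedness, $n^{-1}\sum_i|v_{k-1,i}-V_{k-1,i}|\to0$ in probability.

The pairs $(V_{k-1,i},Q_{k,i})$ are independent with continuous CDF $F$. Hence $\widehat F\to F$ uniformly in probability. Also $\widehat F^*\to F^*$ uniformly in probability, since the limiting fraction of values above $1/2$ is at least $\pi_0/2$. Omitting a pair, adding a test point and replacing empty counts change these CDFs by $O_P(1/n)$.

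As $F(p,q)\ge pq$, it follows that $\widehat C_i\to C$ uniformly in probability on each square $[\delta,1]^2$. The function $C$ is continuous on $(0,1]^2$ and its level sets have area zero. Consequently

$$\sup_y\big|\operatorname{area}\{\widehat C_i\le y\}-\operatorname{area}\{C\le y\}\big|\to0,$$

and $\widehat C_i(v_{k-1,i},Q_{k,i})\to C(V_{k-1,i},Q_{k,i})$, both in probability. Substitution in (2) completes the induction. $\square$

*Proof of Corollary 3.3.* Put $x=\alpha\pi_1/2$. By Theorem 3.2, $G_k(x)\to1$. Once $G_k(x)>1/2$, the limiting fraction of v-values below $x$ exceeds $x/\alpha$. The rejection threshold $\hat x$, defined as $\alpha$ times the fraction rejected, then exceeds $x$ with probability tending to one.

By Theorem 3.1, the empirical CDFs of null and non-null v-values converge uniformly in probability. The false discovery proportion is therefore $\{\pi_0\hat x+o_P(1)\}/(\hat x/\alpha)$, and the fraction of non-nulls rejected is at least $G_k(x)-o_P(1)$. $\square$

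### A.3 | A lower bound for one round

Write $\mu=EW$, $\sigma^2=\operatorname{Var}W$, $\omega=\int w\,dq$ and $\gamma=\mu-\log\omega$. Differentiating $H=wF^*$ gives

$$(1-\theta)w\,dq=(1-\theta w)\,dH-H\,d\log w.$$

Since $H(q)=Pr(W\ge\log w(q))$, every non-negative measurable $\chi$ satisfies

$$(1-\theta)\int\chi(\log w)\,w\,dq=E\Big[(1-\theta e^W)\chi(W)+\int_0^W\chi(x)\,dx\Big]. \tag{A.6}$$

Here $\theta e^W\le1$, and terms containing $e^W$ are omitted when $\theta=0$. Taking $\chi=1$ gives

$$(1-\theta)\omega=1-\theta Ee^W+\mu\le(1-\theta)(1+\mu). \tag{A.7}$$

Thus $\gamma\ge\mu-\log(1+\mu)$. By (A.2) and finiteness of the collection of covariate laws, $\sigma^2$ is bounded over all rounds, and there are constants with $\gamma\ge\gamma_*>0$ and $\omega\ge\omega_*>1$.

Let $a(u)$ and $s(u)$, for $0<u<1$, be the upper quantile functions of $A$ and $S$ under the alternative. They are non-increasing, and $T(s(u))=u$. The variable $U=T(S)$ is uniform, with $S=s(U)$ almost surely. Define

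$$D(u)=\int_0^u(s-a-\mu),\qquad D'=s-a-\mu.$$

Then $D(0)=D(1)=0$. Also $D\ge0$. To see this, realise $A$ as $a(U_1)$ with $U_1$ uniform and independent of $W$. Then $\int_0^us\ge E[S;U_1\le u]=\int_0^ua+u\mu$.

**Lemma A.2.** *Let $\varepsilon(u)=\min\{D(u)/(\omega u),\log(1/u)\}$. Almost surely,*

$$\log\{\rho^+(V^+)-\nu\}\ge a(U)+\gamma+D'(U)-\varepsilon(U).$$

*Proof.* Fix $u$, evaluate $T,T_0,T^\circ$ at $x=s(u)$, and put $Z=\int t(x-\log w)\,w\,dq$. By (A.4),

$$T_0\le\int t(x-\log w)\frac{y}{1+\nu y}\,dq,\qquad y=we^{-x}.$$

The function $y/(1+\nu y)$ is concave. Jensen's inequality for the measure $t(x-\log w)\,dq$, whose mass is $T^\circ\le T=u$, gives $1/T_0\ge e^x/Z+\nu/T^\circ$. Hence

$$T/T_0-\nu\ge e^xu/Z. \tag{A.8}$$

We claim that $Z\le u\omega+D(u)$. Taking $\chi(z)=t(x-z)$ in (A.6) gives

$$(1-\theta)Z=u-\theta E[e^W;S\ge x]+E(S-x)_+-E(A-x)_+. \tag{A.9}$$

Now $E(S-x)_+=\int_0^u(s-x)$ and $E(A-x)_+\ge\int_0^u(a-x)$. Their difference is at most $u\mu+D(u)$. Next,

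$$E[W;S\ge x]=\int_0^us-E[A;S\ge x]\ge u\mu+D(u).$$

Both $e^W-W$ and $Pr(S\ge x\mid W)$ are non-decreasing in $W\ge0$. When $\theta>0$, it follows that $E[e^W-W;S\ge x]\ge uE(e^W-W)$, and so

$$E[e^W;S\ge x]\ge uEe^W+D(u).$$

Substituting in (A.9) and using (A.7) proves the claim. Since also $Z\le\omega$, we have $\log(Z/u)\le\log\omega+\varepsilon(u)$. The lemma follows from (A.5) and (A.8). $\square$

### A.4 | An upper bound for one round

The upper quantile function of $\log\rho^+(V^+)$ is

$$y(u)=\log\sup_{x\le s(u)}T(x)/T_0(x).$$

**Lemma A.3.** *Given $\eta,u_0\in(0,1)$, there are positive constants $C_1,\delta,R,M$, the same for every round, such that for $u>u_0$:*

*(i) $y(u)\le\max\{s(u),0\}+C_1$;*

*(ii) $y(u)\le s(u)-\log\omega+\eta$, provided that $s(u)\ge M$ and $T(s(u)-R)\le(1+\delta)u$.*

*Proof.* Write $s=s(u)$ and let $x\le s$. From (A.4) and $\nu\le1$,

$$T_0(x)\ge\int t(x-\log w)\frac{w}{w+e^x}\,dq\ge\frac{T^\circ(x)}{1+e^x}. \tag{A.10}$$

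Since $H(T^\circ(x))\ge T(x)>u_0$, we obtain

$$\log\{T(x)/T_0(x)\}\le\max(x,0)+C_1,\qquad C_1=\max_j\log\{2/H_j^{-1}(u_0)\}.$$

This proves (i). As $\omega\le\max_jm_j$, it also gives the bound needed in (ii) for $x\le s-R$, provided that $M\ge R\ge C_1+\log\max_jm_j$.

For $s-R\le x\le s$ and any $\zeta>0$, (A.10) gives

$$T_0(x)\ge e^{-x}\,t(s-\zeta)\,J,\qquad J=\int_{\log w\ge\zeta}\frac{w\,dq}{1+we^{R-M}}. \tag{A.11}$$

Under the condition in (ii), independence and $W\ge0$ imply

$$Pr(s-R\le A<s-\zeta)\,Pr(W\le\zeta)\le Pr(s-R\le S<s)\le\delta u.$$

Also $u\le Pr(A\ge s-R)+Pr(W>R)$, and $W\le-\log Q$. Therefore

$$t(s-\zeta)\ge u\Big\{1-\frac{\delta}{1-H(e^{-\zeta})}-\frac{H(e^{-R})}{u_0}\Big\}. \tag{A.12}$$

Strict concavity ensures that $H(e^{-\zeta})<1$. By (A.2),

$$\omega-J\le e^\zeta\int1\{\log w_{\pi_1}<\zeta\}\,dq+\int w_0\min(1,w_0e^{R-M})\,dq. \tag{A.13}$$

Choose $\zeta$ so that the first term of (A.13) is at most $(1-e^{-\eta/2})/2$. Then choose $\delta$ small and $R$ large so that (A.12) gives $t(s-\zeta)\ge e^{-\eta/2}(1+\delta)u$. Finally, choose $M$ so that the second term of (A.13) is at most $(1-e^{-\eta/2})/2$. These choices can be made simultaneously for the finitely many $H$, and they do not involve $\theta$ or $G$.

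Since $\omega\ge1$, we now have $J\ge e^{-\eta/2}\omega$. As $T(x)\le(1+\delta)u$, (A.11) yields $T(x)/T_0(x)\le e^{x+\eta}/\omega$. $\square$

### A.5 | Proof of Theorem 3.2

Let $\nu_k,\theta_k$ and $\gamma_k=\gamma(H_k,\theta_k)$ be the parameters of round $k$. Symbols without subscripts refer to that round. For $L>0$, define a smoothed positive part

$$g(x)=\int_0^{x_+}\min(z/L,1)\,dz.$$

It satisfies $0\le g'\le1$, $0\le g''\le1/L$ almost everywhere, and $x_+-L/2\le g(x)\le x_+$.

**Lower bound.** Set $\nu_*=0$ for the adjusted estimator and $\nu_*=1$ for the unadjusted estimator. Put

$$d_k=\nu_k-\nu_*\in[0,1-\kappa/2],\qquad b_k=\sum_{j\le k}(1-d_j)\gamma_j.$$

Let $X_k=\log\{\rho_k(V_k)-\nu_*\}$, with upper quantile function $x_k$. For $u_0\in(0,1)$, define

$$\varphi(u)=\max(u,u_0)^{-1/\omega_*},\qquad\Phi_k=\int_0^1g(b_k-x_k)\,\varphi\,du.$$

Apart from the truncation, this weighting of quantiles is the proportional hazards transform of Wang (1995).

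The function $\ell(z)=\log(d_k+e^z)$ is convex, and $x_{k-1}=\ell(a)$. We have $\ell'(a)\ge1-d_k$: either $d_k=0$, or the estimator is adjusted and $d_k+e^a\ge1$. Let $f(z)=g(b_k-\ell(z+\gamma))$. Then

$$-1\le f'\le0,\qquad f''\le1/L,\qquad f(a)\le g(b_{k-1}-x_{k-1}).$$

By (A.5), $X_k$ is a non-decreasing function of $S$, so $X_k=x_k(U)$ almost surely. Lemma A.2 and Taylor's inequality give

$$\Phi_k\le\int f(a+D'-\varepsilon)\varphi\le\Phi_{k-1}+\int f'(a)(D'-\varepsilon)\varphi+\frac{\varphi(0)}{2L}\int(D'-\varepsilon)^2. \tag{A.14}$$

We use the following consequence of integration by parts. If $\chi\in L^2(0,1)$ is non-increasing, and $\psi\ge0$ is absolutely continuous with $\psi'\in L^2$ and $\psi(0)=\psi(1)=0$, then

$$\int\chi\psi'\ge0. \tag{A.15}$$

Unbounded $\chi$ is handled by truncation.

Regard $a$ and $s$ as random variables on $(0,1)$, so that $\operatorname{Var}s=\operatorname{Var}a+\sigma^2$. Expanding the variance of $s=a+\mu+D'$ gives

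$$\sigma^2=2\int aD'+\int(D')^2.$$

The first integral is non-negative by (A.15). Hence $\int aD'\le\sigma^2/2$ and $\int(D')^2\le\sigma^2$. In addition, $\int\varepsilon^2\le2$.

Apply (A.15) first with $\chi=a/L-f'(a)$ and $\psi=\varphi D$, and then with $\chi=a$ and $\psi=\{\varphi(0)-\varphi\}D$. This gives

$$\int f'(a)(\varphi D)'\le\frac1L\int a(\varphi D)'\le\frac{\varphi(0)\sigma^2}{2L}.$$

Consequently

$$\int f'(a)(D'-\varepsilon)\varphi\le\frac{\varphi(0)\sigma^2}{2L}+\int|f'(a)|\,(\varphi'D+\varphi\varepsilon).$$

On $(u_0,1)$ we have $\varphi'D=-\varphi D/(\omega_*u)\le-\varphi\varepsilon$, so the last integrand is non-positive. On $(0,u_0)$ it is at most $\varphi(0)\log(1/u)$. Thus (A.14) gives

$$\Phi_k-\Phi_{k-1}\le u_0^{1-1/\omega_*}\{1+\log(1/u_0)\}+\frac{\varphi(0)(2\sigma^2+2)}{L}.$$

Since $\varphi\ge1$, we have $E(b_k-X_k)_+\le\Phi_k+L/2$, and $\Phi_0$ is finite. Sum over rounds and divide by $k$. Let $k\to\infty$, then $L\to\infty$, then $u_0\to0$. Because $\omega_*>1$, this proves that $E(b_k-X_k)_+=o(k)$. As $X_k\le-\log V_k$,

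$$-\log V_k\ge b_k-o_P(k). \tag{A.16}$$

For the unadjusted estimator, $b_k=\sum_{j\le k}\gamma_j=\sum_{j\le k}\gamma(H_j,\pi_1)$.

For the adjusted estimator, $b_k\ge k\kappa\gamma_*/2$, so (A.16) shows that $V_k\to0$ in probability. By (3), $d_k=\nu_k\to0$ and $\theta_k\to0$. Monotone convergence in each integral of (5), together with (8), gives $\gamma_k-I(m_k)\to0$. Both $b_k$ and $\sum_{j\le k}\gamma_j$ therefore equal $\sum_{j\le k}I(m_j)+o(k)$.

**Upper bound.** It remains to show that $-\log V_k\le\sum_{j\le k}\gamma_j+o_P(k)$.

Fix $\eta\in(0,1)$ and $u_0\in(0,1/2)$, and take the constants of Lemma A.3. Set $C_2=C_1+\log\max_jm_j$, and choose $N\ge1$ with $C_2(1+\delta)^{-N}\le\eta$. Let $Y_k=\log\rho_k(V_k)$, with upper quantile function $y_k$. Define

$$c_k=M+C_1+\sum_{j\le k}(\gamma_j+2\eta),\qquad\beta(u)=(u-u_0)_+^N,\qquad\Psi_k=\int_0^1g(y_k-c_k)\,\beta\,du.$$

Put $z(u)=s(u)-\mu-c_{k-1}$. The function $g(z(u))$ is non-increasing and $\beta$ is non-decreasing. With $U_1$ uniform and independent of $W$, the rearrangement inequality gives

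$$\int g(z)\beta\le E\big[g\{a(U_1)+W-\mu-c_{k-1}\}\,\beta(U_1)\big]\le\Psi_{k-1}+\frac{\sigma^2}{2L}. \tag{A.17}$$

The second step uses Taylor's inequality, $EW=\mu$ and $a\le y_{k-1}$.

Let $B=\{u>u_0:T(s(u)-R)>(1+\delta)u\}$. If $u>u_0$ and $s(u)\ge M$, Lemma A.3 gives $y_k-c_k\le z-\eta+C_21_B$. If $u>u_0$ and $s(u)<M$, then $y_k\le c_k$ and $z<0$, so $g(y_k-c_k)=g(z)=g'(z)=0$. In both cases,

$$g(y_k-c_k)\le g(z)+(C_21_B-\eta)\,g'(z)+\frac{(C_2+1)^2}{2L}. \tag{A.18}$$

For $u\in B$, the point $\tilde u=(1+\delta)u$ lies in $(0,1)$. It satisfies $s(\tilde u)\ge s(u)-R$ and $\beta(u)\le(1+\delta)^{-N}\beta(\tilde u)$. Hence $g'(z(u))\le g'(z(\tilde u))+R/L$, and a change of variable gives

$$C_2\int_Bg'(z)\beta\le\eta\int_0^1g'(z)\beta+\frac{C_2R}{L}. \tag{A.19}$$

Combining (A.17)–(A.19) yields $\Psi_k\le\Psi_{k-1}+C_3/L$, where $C_3$ depends on neither $k$ nor $L$. Also $\Psi_0\le EY_0$. Sum over the first $k$ rounds with $L=\sqrt k$ to obtain

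$$\{y_k(2u_0)-c_k\}_+\int_{u_0}^{2u_0}\beta\le\Psi_k+L/2=O(\sqrt k).$$

For all large $k$, therefore,

$$Pr\Big(Y_k>\sum_{j\le k}\gamma_j+3\eta k\Big)\le2u_0.$$

Since $\eta$ and $u_0$ were arbitrary, $Y_k\le\sum_{j\le k}\gamma_j+o_P(k)$. Finally, $\rho_k(v)\ge G_k(v)/v$ gives

$$-\log V_k\le Y_k-\log G_k(V_k),$$

and $G_k(V_k)$ is uniform under the alternative. Together with (A.16), this proves (6) and (7). $\square$

### A.6 | Proof of Proposition 4.1

(a) Write $Q_0=P$ and $m_0=E(-\log P)$, and put $I_k=\sum_{j=1}^kI(m_j)$. Scale the weights so that the largest is one. Let $\Xi=-\sum_{j=0}^k\lambda_j\log Q_j$ and $\bar\Xi=\sum_{j=0}^k\lambda_jm_j$, and fix $\eta>0$. Chebyshev's inequality gives $Pr(\Xi\le\bar\Xi+\eta k)\to1$.

Let $Pr^*$ make the variables $-\log Q_j$ independent exponentials with means $m_j$. With $Pr^*$-probability tending to one, both $\Xi\ge\bar\Xi-\eta k$ and $\log(dPr^*/dPr_0)\le I_k+\eta k$. Hence

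$$Pr_0(\Xi\ge\bar\Xi-\eta k)\ge\{1-o(1)\}e^{-I_k-\eta k}.$$

Under the null, $\Xi$ has an independent standard exponential summand. Thus $Pr_0(\Xi\ge x+y)\ge e^{-y}Pr_0(\Xi\ge x)$ for $y\ge0$. It follows that $Pr_0(\Xi\ge\bar\Xi+\eta k)\ge\{1-o(1)\}e^{-I_k-3\eta k}$, which proves the upper bound.

For the stated weights, Markov's inequality bounds the p-value by $\prod_{j=1}^km_jQ_j^{1-1/m_j}$. Minus the logarithm of this product is $I_k+o_P(k)$.

(b) The likelihood ratio satisfies $\log\Lambda=\sum_{j\le k}K_j+o_P(k)$. Put $x=\sum_{j\le k}K_j+\eta k$. Any valid p-value satisfies

$$Pr(p\le e^{-x-\eta k})\le Pr(\log\Lambda>x)+e^{-\eta k}\to0.$$

By Markov's inequality, the p-value of the likelihood ratio test is at most $1/\Lambda$, which gives equality. $\square$
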